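# Sparse Bayesian Learning with EM on Correlated Designs: Minimax Risk at a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian Learning (SBL) gives each regression coefficient its own Gaussian prior variance and fits these variances by marginal likelihood, classically with the Expectation Maximization (EM) algorithm. Yee and Atchadé proved Lasso-type risk bounds for SBL on orthogonal designs and asked which other designs admit them. We answer this question for the estimators that EM computes from a small initialization. On every design whose restricted isometry constant satisfies $\delta_K<\sqrt{1-k/K}$ for some $K$, early-stopped EM estimates $k$-sparse vectors in $\mathbb R^d$ at the minimax rate $\sigma^2k\log(ed/k)$. The condition allows strong correlations. For $K\ge 4k/3$ it is the sharp threshold for $\ell_1$ minimization, and we show that it is also sharp for EM from a small initialization. Under a sparse eigenvalue condition, inflating the noise variance by a logarithmic factor removes the need to stop: EM converges, and for strong signals it attains the oracle rate and selects the exact support. The analysis also yields a greedy algorithm that recovers every $k$-sparse vector with fewer than $2k$ least-squares solves when $\delta_{2k}<1/\sqrt2$.

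## 1 Introduction

Sparse Bayesian Learning [Tip01], also known as automatic relevance determination, is an empirical Bayes method for sparse regression. It underlies the relevance vector machine and is widely used for linear inverse problems [WR04]. Each coefficient receives a centered Gaussian prior with its own variance. The variances are fitted to the data, and a feature is discarded when its variance tends to zero.

The marginal likelihood is non-concave and can have many local maxima. When the columns of the design are orthogonal, it splits into scalar problems. For that case, Yee and Atchadé [YA15] showed that EM converges, and that a thresholded SBL estimator matches the error bound of the Lasso and recovers the support. They named the extension to non-orthogonal designs as a pressing open problem, and asked for which designs such results hold.

In this paper we study that problem for fixed designs, with possibly many more features than observations. We follow the EM trajectory through the prior precisions. A feature enters the model only when its accumulated squared correlation with the residual has used up its initial precision. The $k$ relevant features have only $k$ such budgets to spend, and this limits how many irrelevant features can enter.

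**Main Contributions:** Our main finding is that EM, started from small variances, is statistically optimal under the same restricted isometry condition as $\ell_1$ minimization.

1) In Theorem 4.1, we show that if $\delta_K<\sqrt{1-k/K}$, the squared error of the $T$-th iterate is $O(1/T)$ down to the noise floor. This gives the minimax rate (Corollary 4.2). Theorem 4.3 shows that the threshold cannot be raised for any ratio $K/k\ge4/3$.

2) With the true noise variance, every local maximizer of the marginal likelihood overfits on wide Gaussian designs (Proposition 4.4). In Theorem 4.5 and Corollary 4.6, we show that with an inflated noise variance, EM converges to a sparse limit with Lasso-type risk. For strong signals the limit has oracle risk and the correct signs.

3) In Theorem 5.1, we show that a greedy idealization of the iteration attains the same threshold in fewer than $K$ steps.

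### 1.1 Related Work

Wipf and Rao [WR04] showed that the global optimum of the noiseless SBL objective is the sparsest solution, and that its local optima are sparse. Wipf and Nagarajan [WN09] optimized the objective by reweighted $\ell_1$ minimization, which inherits the noiseless guarantees of its first $\ell_1$ step. Ament and Gomes [AG21] related coordinate ascent on the objective to stepwise regression. Yu, Shen and Song [YSS24] compared the convergence rates of several SBL updates for denoising. Xiao and Slock [XS26] described stationary points for i.i.d. Gaussian designs in a large-system limit. None of these works bounds the risk of EM on a general fixed design. The closest result remains [YA15].

Early stopping from a small initialization is known to be minimax optimal for gradient descent on a quadratic parametrization [VKR19], under a restricted isometry constant of order $1/\sqrt k$. In inverse scale space methods [BMBO13] and diagonal linear networks [PF23], features enter when an accumulated gradient reaches a threshold. The same picture applies here, with squared correlations as the accumulated quantity.

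Cai and Zhang [CZ14] proved that $\delta_{\ell k}<\sqrt{1-1/\ell}$ is the sharp condition for $\ell_1$ minimization when $\ell\ge4/3$. Our lower bound uses their extremal matrix. Standard guarantees for greedy methods require more, for example $\delta_{2k}<0.499$ [JTD11] or $\delta_{3k}<1/\sqrt3$ [Fou11]. Counting false selections through sparse eigenvalues is a technique of Zhang and Huang [ZH08]. Axiotis and Sviridenko [AS22] used adaptively decreased per-coordinate weights to obtain sparsity linear in the condition number.

Finally, we use the result of Kunstner, Kumar and Schmidt [KKS21] that EM in an exponential family is mirror descent with unit step size. We reprove the case that we need.

## 2 Sparse Bayesian Learning

We now describe the setting. Notation is collected at the start of the appendix.

**Data Generation Model:** We observe a design $X\in\mathbb R^{n\times d}$, with $d\ge2$ and columns $x_1,\dots,x_d$, and a response
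$$y=X\beta^*+\varepsilon .$$
The vector $\beta^*$ is supported on a set $S$ of size $k\ge1$. The noise $\varepsilon$ is an arbitrary vector unless we say that it is Gaussian.

Throughout, $X$ satisfies the restricted isometry property of order $K$ with a constant $\delta<1$:
$$(1-\delta)\|v\|^2\le\|Xv\|^2\le(1+\delta)\|v\|^2\qquad\text{for all $K$-sparse }v. \tag{1}$$
Any design whose $K$-sparse condition number $\kappa$ is finite satisfies (1) after multiplication by a scalar, with $\delta=(\kappa-1)/(\kappa+1)$. We write $\rho=1-\delta$. For columns of norm about $\sqrt n$, our bounds on $\|\mu-\beta^*\|^2$ should be divided by $n$.

**Maximum Likelihood Loss:** SBL fits the model $\beta\sim\mathcal N(0,\Gamma)$, $y\mid\beta\sim\mathcal N(X\beta,\lambda I)$, where $\Gamma=\mathrm{diag}(\gamma)$ and $\lambda>0$ is fixed. Let $W_\gamma=\lambda I+X\Gamma X^\top$. Maximizing the marginal likelihood is equivalent to minimizing
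$$\mathcal L(\gamma)=\log\det(W_\gamma/\lambda)+y^\top W_\gamma^{-1}y\ \ge 0$$
over $\gamma\in[0,\infty)^d$. We measure the size of the problem by the observable quantity
$$N=d+\|y\|^2/\lambda .$$

## 3 EM for Sparse Bayesian Learning

Let $\alpha_i=1/\gamma_i$ be the prior precisions, and define
$$q=X^\top W_\gamma^{-1}y,\qquad s_i=x_i^\top W_\gamma^{-1}x_i,\qquad \omega_i=x_i^\top(W_\gamma-\gamma_ix_ix_i^\top)^{-1}x_i .$$
The posterior of $\beta$ is Gaussian, with mean $\mu$ and covariance $\Sigma=(\Gamma^{-1}+X^\top X/\lambda)^{-1}$. The Woodbury identity gives
$$\mu_i=\gamma_iq_i,\qquad \lambda q=X^\top(y-X\mu),\qquad \Sigma_{ii}=\gamma_i-\gamma_i^2s_i=\frac1{\alpha_i+\omega_i}. \tag{2}$$
Since $W_\gamma\succeq\lambda I$ and $y-X\mu=\lambda W_\gamma^{-1}y$, we also have
$$s_i\le\omega_i\le\frac{1+\delta}{\lambda},\qquad q_i^2\le\frac{2N}{\lambda},\qquad \|y-X\mu\|\le\|y\|. \tag{3}$$
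The E-step computes this posterior. The M-step replaces each variance by its posterior second moment:
$$\gamma_i^+=\mu_i^2+\Sigma_{ii}=\gamma_i+\gamma_i^2(q_i^2-s_i). \tag{4}$$
We start from $\gamma_i^0=1/\alpha_0$ for every $i$. A superscript $t$ denotes evaluation at the $t$-th iterate.

The gradient of $\mathcal L$ with respect to $\alpha$ is $\gamma^+-\gamma$. Hence (4) is a unit mirror descent step for the mirror map $-\sum_i\log\alpha_i$ [KKS21]. The corresponding descent inequality is as follows. Put $\varphi(u)=u-1-\log u$ and
$$G(v,\gamma)=\frac{\|y-Xv\|^2}{\lambda}+\sum_i\frac{v_i^2}{\gamma_i}+\log\det(W_\gamma/\lambda).$$

**Lemma 3.1.** *For positive $\gamma$,*
$$\mathcal L(\gamma^+)\le G(\mu,\gamma^+)\le\mathcal L(\gamma)-\sum_i\varphi(\gamma_i^+/\gamma_i).$$

*Proof.* We have $\mathcal L(\gamma)=\min_vG(v,\gamma)=G(\mu,\gamma)$. Applied at $\gamma^+$, this gives the first inequality. Next,
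$$\log\det(W_\gamma/\lambda)=\sum_i\log\gamma_i+\log\det(\mathrm{diag}(\alpha)+X^\top X/\lambda).$$
The last term is concave in $\alpha$, with gradient $(\Sigma_{ii})_i$. Therefore
$$G(\mu,\gamma^+)-G(\mu,\gamma)\le\sum_i\Big[(\mu_i^2+\Sigma_{ii})(\alpha_i^+-\alpha_i)+\log\frac{\gamma_i^+}{\gamma_i}\Big]=-\sum_i\varphi(\gamma_i^+/\gamma_i).\qquad\square$$

Large relative steps are therefore rare. As a result, the precisions keep a nearly exact account of the squared correlations $q_i^2$.

**Lemma 3.2.**

*(a) If $\gamma_i>0$ and $0\le w\le\omega_i$, then $\alpha_i^+\ge\alpha_i+w-(q_i+w\mu_i)^2$.*

*(b) Let $0<\eta\le1$ and $\alpha_0\ge8N^2/(\eta^3\lambda)$. For every nonempty $V\subseteq[d]$ and every $T\ge1$,*
$$\sum_{t<T}\|q_V^t\|^2\le|V|\Big((1+2\eta)\alpha_0+\frac{(1+\eta)(1+\delta)T}{\lambda}\Big).$$

*Proof.* (a) By (2) and (4), $1/\alpha_i^+\le\mu_i^2+1/(\alpha_i+w)$. Hence
$$\alpha_i^+\ge\frac{\alpha_i+w}{1+\mu_i^2(\alpha_i+w)}\ge\alpha_i+w-\mu_i^2(\alpha_i+w)^2,$$
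and $\mu_i\alpha_i=q_i$.

(b) The same identities give
$$\alpha_i+\omega_i-\alpha_i^+=\mu_i^2(\alpha_i+\omega_i)\alpha_i^+\ge q_i^2\,\gamma_i/\gamma_i^+\ge0 .$$
Call $(t,i)$ exceptional if $\gamma_i^{t+1}>(1+\eta)\gamma_i^t$. Every other pair satisfies $(q_i^t)^2\le(1+\eta)(\alpha_i^t-\alpha_i^{t+1}+\omega_i^t)$. The right side is nonnegative for all pairs. By (3), its sum over $t<T$ is at most $(1+\eta)(\alpha_0+(1+\delta)T/\lambda)$.

We have $\mathcal L(\gamma^0)\le2d/(\alpha_0\lambda)+\|y\|^2/\lambda\le N$ and $\varphi(1+\eta)\ge\eta^2/4$. So Lemma 3.1 allows at most $4N/\eta^2$ exceptional pairs. By (3), they contribute at most $8N^2/(\eta^2\lambda)\le\eta\alpha_0$ in total. $\square$

## 4 Main Result

Let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $v$ in absolute value. Define the noise level $\nu$ and the noise floor $R$ by
$$\nu=\|X^\top\varepsilon\|_{(k)},\qquad R^2=\nu^2+k\lambda .$$
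We write the condition $\delta<\sqrt{1-k/K}$ with a margin $g$:
$$1-\delta^2-\frac kK\ \ge\ g\ >0. \tag{5}$$

**Theorem 4.1.** *Assume (1) and (5). There are $c,C>0$, depending only on $g$, such that the following holds. If $\alpha_0\ge CN^2/\lambda$, then for every integer $1\le T\le c\,k\alpha_0\lambda^2/R^2$,*
$$\|\mu^T-\beta^*\|^2+\|X(\mu^T-\beta^*)\|^2\le C\,\frac{k\alpha_0\lambda^2}{T}.$$

*Proof sketch.* By (2), $\mu_i$ and $q_i$ have the same sign. Together with (1), this gives $\|q_J\|^2\le\frac{\delta^2}{1-\delta^2}\|q_S\|^2$, up to noise, where $J$ consists of the first $K-k$ irrelevant features to enter. By Lemma 3.2, each feature in $J$ needs an accumulated $q_i^2$ of about $\alpha_0$ to enter, while $S$ accumulates at most about $k\alpha_0$. Thus $K-k$ would be at most about $k\delta^2/(1-\delta^2)$, which (5) excludes.

The iterates therefore stay essentially $K$-sparse. The bound on $\sum_t\|q^t_S\|^2$ then produces an accurate iterate, and Lemma 3.1 transfers its accuracy to the last iterate. The full proof is in Appendix A. $\square$

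**Corollary 4.2 (Minimax rate).** *In the setting of Theorem 4.1, let $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $\lambda=\sigma^2$. Stop at $T=\lfloor c\,\alpha_0\sigma^2/(19\log(ed/k))\rfloor$. With probability at least $1-(k/ed)^k$,*
$$\|\mu^T-\beta^*\|^2+\|X(\mu^T-\beta^*)\|^2\le C'\sigma^2k\log(ed/k),$$
*where $C'$ depends only on $g$.*

This rate is minimax optimal [BLT18]. If $k$ is unknown, one may replace $\log(ed/k)$ by $\log(ed)$ in both the stopping time and the bound.

Just above the threshold, EM can miss every relevant feature forever, even without noise.

**Theorem 4.3 (Sharpness).** *Let $\ell\ge4/3$ and $\zeta>0$. There exist $k$, a constant $C$, a set $S$ of size $k$, and a design satisfying (1) with $K=\lceil\ell k\rceil$ and $\delta\le\sqrt{1-1/\ell}+\zeta$, with the following property. For every $b\in\mathbb R$ and $\lambda>0$, if $y=X(b\mathbf 1_S)$ and $\alpha_0\ge CN^2/\lambda$, then $\|\mu_S^t\|^2\le\lambda$ for all $t$.*

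### 4.1 Convergence Guarantees without Early Stopping

Since $\partial\mathcal L/\partial\gamma_i=s_i-q_i^2$, every local minimizer of $\mathcal L$ satisfies $q_i^2\le s_i$ for all $i$. With the true noise variance, such points overfit.

**Proposition 4.4.** *There are universal constants $c,C>0$ with the following property. Let $n\ge C$ and $d\ge Cn$. Let $X$ have i.i.d. $\mathcal N(0,1/n)$ entries, let $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and let $\lambda=\sigma^2$. With probability at least $1-2e^{-cn}$, every $\gamma$ such that $q_i^2\le s_i$ for all $i$ has $\|X(\mu-\beta^*)\|^2\ge\sigma^2n/4$.*

Yee and Atchadé correct the overfitting by thresholding. On an orthogonal design, their estimator keeps feature $i$ when $\langle x_i,y\rangle^2>\sigma^2(1+c_0\log d)\|x_i\|^2$. These are exactly the features that SBL selects when run with $\lambda=\sigma^2(1+c_0\log d)$. In this second form, their guarantees extend to correlated designs.

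Let $\beta^\circ$ be the least-squares fit of $y$ on the columns in $S$, and let $\varepsilon^\circ=y-X\beta^\circ$. Define
$$\Psi(\beta)=\sum_{j\in S}\min\{\lambda,\ \lambda^2/\beta_j^2\}\ \le\ k\lambda .$$

**Theorem 4.5 (Convergence of EM).** *Assume (1), and suppose that*
$$K\ge1300\,k/\rho^2,\qquad \|X^\top\varepsilon^\circ\|_\infty^2\le\rho^2\lambda/1000,\qquad\alpha_0\ge16N^2/\lambda .$$
*If $y$ lies outside a Lebesgue-null set that depends only on $(X,\lambda)$, then $(\gamma^t,\mu^t)$ converges to a limit $(\gamma^\infty,\mu^\infty)$, and*
$$\|\mu^\infty-\beta^\circ\|^2+\lambda\,|\mathrm{supp}(\gamma^\infty)\setminus S|\le C\,\Psi(\beta^\circ),$$
*where $C$ depends only on $\rho$.*

**Corollary 4.6.** *Assume (1) with $K\ge1300k/\rho^2$. Let $\varepsilon\sim\mathcal N(0,\sigma^2I)$, $\lambda=8000\rho^{-2}\sigma^2\log d$ and $\alpha_0\ge16N^2/\lambda$. There is $C$, depending only on $\rho$, such that:*

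1) ***Risk.*** *For $u>0$, with probability at least $1-2/d-e^{-u}$, EM converges and*
$$\|\mu^\infty-\beta^*\|^2\le C\big(\sigma^2(k+u)+\Psi(\beta^*)\big).$$

2) ***Selection.*** *If $\min_{j\in S}|\beta_j^*|^2\ge Ck\lambda$, then with probability at least $1-3/d$, EM converges and $\mathrm{sign}(\mu^\infty)=\mathrm{sign}(\beta^*)$.*

### 4.2 Discussion of Main Result

First, condition (5) does not ask the design to be nearly orthogonal. It is equivalent to $K/k>(\kappa+1)^2/(4\kappa)$, so any sparse condition number is allowed if the order $K$ is large enough. For Gaussian rows whose covariance has a bounded condition number, both Theorems 4.1 and 4.5 apply with $n=O(k\log(ed/k))$ observations. No incoherence or irrepresentability condition is used.

Second, Corollary 4.6 gives the rate $\sigma^2k\log d$ and the signal strength condition of Theorem 4 and Corollary 5 in [YA15], without orthogonality. When all nonzero coefficients exceed $\sigma\log d$ in magnitude, $\Psi(\beta^*)=O(\sigma^2k)$ and the logarithm disappears. This agrees with their observation that SBL outperforms the Lasso on strong signals.

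Finally, the results have limits. They concern the estimators that EM computes, and we do not determine the risk of the thresholded *global* maximizer of the marginal likelihood. The noise parameter $\lambda$ is held fixed. The initial variances must be small, and with the smallest permitted $\alpha_0$, Corollary 4.2 uses $O(N^2)$ iterations. The next section avoids that cost.

## 5 Special Case of Vanishing Variances: A Greedy Pursuit

When $\alpha_0$ is large, EM spends most iterations waiting for the next precision to be used up. When $\lambda$ is small, the features that have entered are fitted almost without shrinkage. The following algorithm idealizes both effects. We analyze it directly, so no limit theorem is needed.

**Algorithm 1.** Fix $\tau\ge0$. Start with $\mathcal A=\emptyset$ and budgets $b_i=1$ for all $i$. Repeat:

1. Let $\mu$ be the least-squares fit of $y$ on the columns in $\mathcal A$, and let $r=X^\top(y-X\mu)$. If $\|r\|_{(k)}\le\tau$, return $\mu$.
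2. Let $\theta=\min\{b_i/r_i^2:r_i\ne0\}$, and add one minimizing index to $\mathcal A$.
3. Replace every $b_i$ by $b_i-\theta r_i^2$.

**Theorem 5.1.** *Assume (1) and (5). There is $C$, depending only on $g$, such that if $\tau\ge C\nu$, then Algorithm 1 stops after at most $K-1$ selections and $\|\mu-\beta^*\|\le C\tau$. In particular, if $\varepsilon=0$ and $\tau=0$, it returns $\beta^*$.*

Resetting the budgets in every round would give orthogonal matching pursuit. Carrying them over gives exact recovery under $\delta_{2k}<1/\sqrt2$, or under $\delta_{3k}<\sqrt{2/3}$. We know of no earlier greedy method that meets the threshold of [CZ14] in $O(k)$ steps.

## 6 Conclusion

We gave risk, convergence and selection guarantees for Sparse Bayesian Learning on non-orthogonal designs. From a small initialization, early-stopped EM is minimax optimal up to the sharp restricted isometry threshold of $\ell_1$ minimization. With an inflated noise variance, EM converges and behaves like oracle least squares on strong signals. Learning $\lambda$ jointly with $\gamma$ is a natural next question.

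## References

- [AG21] S. Ament and C. Gomes. Sparse Bayesian learning via stepwise regression. *ICML*, 2021.
- [AS22] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. *ICML*, 2022.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- [BLT18] P. Bellec, G. Lecué and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
- [BMBO13] M. Burger, M. Möller, M. Benning and S. Osher. An adaptive inverse scale space method for compressed sensing. *Math. Comp.*, 2013.
- [CZ14] T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 2014.
- [Fou11] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.*, 2011.
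- [GP74] V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
- [JTD11] P. Jain, A. Tewari and I. Dhillon. Orthogonal matching pursuit with replacement. *NeurIPS*, 2011.
- [KKS21] F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.
- [PF23] S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- [Tip01] M. Tipping. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 2001.
- [VKR19] T. Vaškevičius, V. Kanade and P. Rebeschini. Implicit regularization for optimal sparse recovery. *NeurIPS*, 2019.
- [WN09] D. Wipf and S. Nagarajan. Sparse estimation using general likelihoods and non-factorial priors. *NeurIPS*, 2009.
- [WR04] D. Wipf and B. Rao. Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.*, 2004.
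- [XS26] F. Xiao and D. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.
- [YA15] C. C. Yee and Y. Atchadé. On the sparse Bayesian learning of linear models. arXiv:1502.03416, 2015.
- [YSS24] F. Yu, L. Shen and G. Song. Hyperparameter estimation for sparse Bayesian learning models. arXiv:2401.02544, 2024.
- [ZH08] C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.*, 2008.

---

# Appendix

### Notations

We write $[d]=\{1,\dots,d\}$ and use $\|\cdot\|$ for the Euclidean norm. For $U\subseteq[d]$, $X_U$ is the submatrix with columns in $U$, and $v_U$ is the restriction of $v$ to $U$. The smallest $\delta$ for which (1) holds is $\delta_K$. Constants $C$ may change from line to line. We say that $\gamma\in[0,\infty)^d$ is **localized on $U$** if
$$S\subseteq U,\qquad |U|\le K,\qquad \gamma_i\le\frac{\lambda}{8N^2}\ \text{ for all } i\notin U .$$

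## A Early-Stopped EM

### A.1 Localized Iterates

**Lemma A.1.** *Let $S\subseteq U$ with $|U|\le K$. Let $\Delta,\xi\in\mathbb R^U$ and $r=X_U^\top X_U\Delta+\xi$. If $\Delta_ir_i\le0$ for all $i\in U\setminus S$, then*
$$\rho\|\Delta\|\le\|r_S\|+\|\xi\|,\qquad \sqrt{1-\delta^2}\,\|r\|\le\|r_S\|+2\|\xi\|.$$

*Proof.* The case $\Delta=0$ is immediate. Otherwise let $w=X_U^\top X_U\Delta$. The sign condition gives
$$\langle\Delta,w\rangle\le\langle\Delta_S,r_S\rangle-\langle\Delta,\xi\rangle\le\|\Delta\|(\|r_S\|+\|\xi\|).$$
By (1), $\langle\Delta,w\rangle\ge\rho\|\Delta\|^2$, which proves the first claim. Also by (1), $\|w-\Delta\|^2\le\delta^2\|\Delta\|^2$. Hence
$$2\langle\Delta,w\rangle\ge\|w\|^2+(1-\delta^2)\|\Delta\|^2\ge2\sqrt{1-\delta^2}\,\|w\|\|\Delta\|.$$
So $\sqrt{1-\delta^2}\|w\|\le\|r_S\|+\|\xi\|$. The second claim follows from $\|r\|\le\|w\|+\|\xi\|$. $\square$

**Lemma A.2.** *Let $\gamma$ be localized on $U$. Put $\Delta=(\beta^*-\mu)_U$ and $z=X_{U^c}\mu_{U^c}$.*

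*(a) We have*
$$\sum_{i\notin U}\gamma_i\|x_i\|^2\le\frac{\lambda}{4N},\qquad\sum_{i\notin U}\gamma_iq_i^2\le\frac14,\qquad\|\mu_{U^c}\|^2\le\lambda,\qquad\|z\|\le\frac{\|y\|}{4N}\le\frac{\sqrt\lambda}4 .$$

*(b) Lemma A.1 applies with $r=\lambda q_U$ and $\xi=X_U^\top(\varepsilon-z)$. Moreover, $\|\xi\|\le\|X_U^\top\varepsilon\|+\sqrt\lambda$.*

*(c) For $i\in U$, $\omega_i\ge\rho/(2\lambda)$.*

*Proof.* (a) The first three bounds follow from $\|x_i\|^2\le2$, $d\le N$, $\mu_i=\gamma_iq_i$ and (3). Let $E=\sum_{i\notin U}\gamma_ix_ix_i^\top$. Then $\|E\|\le\lambda/(4N)$ and $z=EW_\gamma^{-1}y$, which gives the fourth.

(b) We have $y-X\mu=X_U\Delta+\varepsilon-z$, so (2) gives the required form of $r$. For $i\in U\setminus S$, $\Delta_ir_i=-\lambda\gamma_iq_i^2\le0$. The bound on $\xi$ follows from (a) and $\|X_U\|\le\sqrt2$.

(c) Let $P$ project onto the orthogonal complement of $\mathrm{span}\{x_j:j\in U\setminus\{i\}\}$. By (a),
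$$W_\gamma-\gamma_ix_ix_i^\top\preceq2\lambda I+\sum_{j\in U\setminus\{i\}}\gamma_jx_jx_j^\top .$$
The inverse of the right side dominates $P/(2\lambda)$, and $\|Px_i\|^2\ge\rho$ by (1). $\square$

The next lemma shows that the error cannot grow much once it is small.

**Lemma A.3.** *Let $t<T$, and suppose that $\gamma^t,\gamma^{t+1},\gamma^T$ are localized on the same set $U$. Then*
$$\|\Delta^T\|^2\le C\big(\|\Delta^t\|^2+\|X_U^\top\varepsilon\|^2+K\lambda\big),$$
*where $C$ depends only on a lower bound for $\rho$.*

*Proof.* By Lemma 3.1,
$$G(\mu^T,\gamma^{T+1})\le\mathcal L(\gamma^T)\le\mathcal L(\gamma^{t+1})\le G(\mu^t,\gamma^{t+1}). \tag{6}$$
By (1), $\log\det(I+X_U\Gamma_UX_U^\top/\lambda)$ lies between $\sum_{i\in U}\log(1+\rho\gamma_i/\lambda)$ and $\sum_{i\in U}\log(1+2\gamma_i/\lambda)$. Define $\Lambda(v)=\sum_{i\in U}\log(1+v_i^2/\lambda)$.

Since $\gamma_i^{T+1}\ge(\mu_i^T)^2$, the left side of (6) is at least
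$$\|y-X\mu^T\|^2/\lambda+\Lambda(\mu^T)-K\log(1/\rho).$$

Now consider the right side. For $i\in U$ we have $(\mu_i^t)^2/\gamma_i^{t+1}\le1$. For $i\notin U$ we have $(\mu_i^t)^2/\gamma_i^{t+1}\le(\mu^t_i)^2(\alpha^t_i+\omega^t_i)\le2\gamma^t_i(q^t_i)^2$, and these terms sum to at most $1/2$. By Lemma A.2(a), the columns outside $U$ add at most $1/4$ to the log-determinant. By Lemma A.2(c), $\gamma_i^{t+1}\le(\mu_i^t)^2+2\lambda/\rho$ for $i\in U$. So the right side of (6) is at most
$$\|y-X\mu^t\|^2/\lambda+\Lambda(\mu^t)+K\log(5/\rho)+K+1 .$$

The function $u\mapsto\log(1+u^2)$ is 1-Lipschitz. Therefore
$$\|y-X\mu^T\|^2\le\|y-X\mu^t\|^2+CK\lambda+\sqrt{K\lambda}\,(\|\Delta^t\|+\|\Delta^T\|).$$
At both times, $\|y-X\mu\|^2$ differs from $\|X_U\Delta+\varepsilon\|^2$ by at most $2\|y\|\|z\|+\|z\|^2\le\lambda$. Expand the squares and cancel $\|\varepsilon\|^2$. With $a=2\|X_U^\top\varepsilon\|+\sqrt{K\lambda}$, this gives
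$$\rho\|\Delta^T\|^2-a\|\Delta^T\|\le2\|\Delta^t\|^2+a\|\Delta^t\|+CK\lambda ,$$
which implies the claim. $\square$

### A.2 Proof of Theorem 4.1

Replacing $K$ by $\min\{K,\lceil2k/g\rceil\}$ and $g$ by $g/2$ preserves (1) and (5). We may therefore assume $K\le2k/g$. Note that $\rho\ge g/2$, and that $\|X_U^\top\varepsilon\|^2\le(K/k)\nu^2$ whenever $|U|\le K$.

Set $\eta=g/30$ and $c=\eta^2$, and assume $\alpha_0\ge8N^2/(\eta^3\lambda)$. Fix $1\le T\le\eta^2k\alpha_0\lambda^2/R^2$. Since $R^2\ge k\lambda$, we have $T/\lambda\le\eta^2\alpha_0$. Lemma 3.2(b) then gives
$$\sum_{t<T}\|q_S^t\|^2\le(1+3\eta)k\alpha_0 . \tag{7}$$

**Part 1): Fewer than $K-k$ irrelevant features enter.** Let $J_t$ be the set of $i\notin S$ such that $\alpha_i^{t'}\le\eta\alpha_0$ for some $t'\le t$. These sets increase with $t$, and $J_0=\emptyset$.

Suppose that $t_*\le T$ is the first time with $|J_{t_*}|\ge K-k$. Choose $J$ of size $K-k$ with $J_{t_*-1}\subseteq J\subseteq J_{t_*}$, and let $U=S\cup J$. For every $t<t_*$, $\gamma^t$ is localized on $U$.

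Lemma 3.2(a) with $w=0$ gives
$$\sum_{t<t_*}\|q_J^t\|^2\ge(1-\eta)(K-k)\alpha_0 . \tag{8}$$
For $t<t_*$, Lemma A.2(b) applies with $\|\xi\|^2\le2(K/k)R^2$. Square the second inequality of Lemma A.1 and use $(a+b)^2\le(1+\eta)a^2+2b^2/\eta$. This gives
$$(1-\delta^2)\|q_J^t\|^2\le(\delta^2+\eta)\|q_S^t\|^2+\frac{16KR^2}{\eta k\lambda^2}.$$
Sum over $t<t_*$, use (7) and (8), and divide by $\alpha_0$:
$$(1-\delta^2)(1-\eta)(K-k)\le(\delta^2+\eta)(1+3\eta)k+16\eta K .$$
It follows that $(1-\delta^2)K-k\le22\eta K$. By (5), the left side is at least $gK=30\eta K$, a contradiction.

**Part 2): The error bound.** By Part 1, all of $\gamma^0,\dots,\gamma^T$ are localized on $U=S\cup J_T$. By (7), some $t<T$ has $\|q_S^t\|^2\le2k\alpha_0/T$. The first inequality of Lemma A.1 gives
$$\|\Delta^t\|^2\le C(k\alpha_0\lambda^2/T+R^2).$$
By Lemma A.3, the same bound holds for $\|\Delta^T\|^2$ with a larger constant. By Lemma A.2(a),
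$$\|\mu^T-\beta^*\|^2\le\|\Delta^T\|^2+\lambda,\qquad\|X(\mu^T-\beta^*)\|\le\sqrt2\|\Delta^T\|+\sqrt\lambda .$$
Since $\lambda\le R^2\le k\alpha_0\lambda^2/T$, the theorem follows. $\square$

### A.3 Proof of Corollary 4.2

For $|V|=k$, let $P_V$ project onto the span of the columns of $X_V$. Gaussian concentration gives
$$\Pr\big[\|P_V\varepsilon\|>\sigma(\sqrt k+\sqrt{2u})\big]\le e^{-u}. \tag{9}$$
Take $u=2k\log(ed/k)$ and a union bound over the at most $(ed/k)^k$ sets $V$. Since $\|X_V^\top\varepsilon\|^2\le2\|P_V\varepsilon\|^2$, we get $R^2\le19\sigma^2k\log(ed/k)$ with the stated probability.

On this event, the chosen $T$ does not exceed the limit in Theorem 4.1. Also $c\alpha_0\sigma^2\ge8d^2/\eta\ge240d^2$, so $T\ge1$ and rounding loses at most a factor of two. Theorem 4.1 now gives the result. $\square$

## B Sharpness of the Threshold

### B.1 Proof of Theorem 4.3

**Part a): The design.** The construction follows [CZ14]. Fix $\chi>1$, and let
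$$u=\ell-1+\sqrt{\ell(\ell-1)}\ge1,\qquad D=\lceil uk\rceil,\qquad a=\frac{k}{\chi D}<1 .$$
Let $d=k+D$ and $S=[k]$. Let $v$ be the unit vector proportional to $\mathbf 1_S-a\mathbf 1_{S^c}$. For large $k$,
$$m:=1-\max_{|U|=K}\|v_U\|^2=\frac{(D-K+k)a^2}{k+Da^2}\in(0,1).$$
Define $\delta$ by $(1-\delta)/(1+\delta)=m$, and let $X=\sqrt{1+\delta}\,(I-vv^\top)$. Then (1) holds.

As $k\to\infty$, $m$ tends to $(u-\ell+1)/(\chi^2u^2+u)$. At $\chi=1$ this limit equals $(\sqrt\ell+\sqrt{\ell-1})^{-2}$, which corresponds to $\delta=\sqrt{1-1/\ell}$. So we can fix $\chi>1$ such that $\delta\le\sqrt{1-1/\ell}+\zeta$ for all large $k$. Next fix $\eta\in(0,1)$ with
$$(1+\eta)^3\le\chi^2(1-\eta). \tag{10}$$
Finally, take $k\ge1/\eta$ large enough, and let $C=8/\eta^3$.

**Part b): The trajectory.** By symmetry, $q^t$ is constant on $S$ and constant on $S^c$. Since $Xv=0$, we have $v^\top q^t=0$. Hence $q_i^t=\chi q_j^t$ for $i\notin S$ and $j\in S$. Applying Lemma 3.2(b) to $V=\{i\}$ gives
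$$\sum_{t<T}(q_j^t)^2\le\chi^{-2}\Big((1+2\eta)\alpha_0+\frac{(1+\eta)(1+\delta)T}\lambda\Big). \tag{11}$$

We show by induction that $\alpha_j^t\ge\eta\alpha_0$ for all $j\in S$ and all $t$. Assume this for $t<T$. Then $\sum_{j\in S}\gamma_j^t\|x_j\|^2\le\eta\lambda$. The squared distance from $x_j$ to the span of the columns outside $S$ is $(1+\delta)(1-1/k)$. Arguing as in Lemma A.2(c),
$$\omega_j^t\ge w:=\frac{(1+\delta)(1-\eta)}{(1+\eta)\lambda}.$$
Moreover $w\gamma_j^t\le\eta/4$, so $(q_j^t+w\mu_j^t)^2\le(1+\eta)(q_j^t)^2$. Lemma 3.2(a) and (11) give
$$\alpha_j^T\ge\alpha_0\Big(1-\frac{(1+\eta)(1+2\eta)}{\chi^2}\Big)+\frac{(1+\delta)T}\lambda\Big(\frac{1-\eta}{1+\eta}-\frac{(1+\eta)^2}{\chi^2}\Big).$$
By (10), this is at least $\eta\alpha_0$, which completes the induction.

Thus $\gamma_j^t\le\lambda/(8N^2)$ on $S$ at all times. By (2) and (3), $\|\mu_S^t\|^2\le\lambda$. $\square$

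## C EM without Early Stopping

### C.1 Proof of Proposition 4.4

Let $r=y-X\mu$. If $q_i^2\le s_i$, then (2) and $s_i\le\|x_i\|^2/\lambda$ give $|x_i^\top r|\le\sigma\|x_i\|$.

The directions $x_i/\|x_i\|$ are i.i.d. and uniform on the sphere. For large $n$, every cap $\{x:\langle x,v\rangle\ge4/\sqrt n\}$ with $\|v\|=1$ has probability at least a universal constant $p_0>0$. Halfspaces have VC dimension $n+1$. By the $\epsilon$-net theorem [BEHW89], $Cn$ independent points meet every halfspace of probability at least $p_0$, except with probability $e^{-n}$.

On that event, $\|r\|\le\sigma\sqrt n/4$. Also $\|\varepsilon\|\ge3\sigma\sqrt n/4$ with probability at least $1-e^{-cn}$. The claim follows from $X(\mu-\beta^*)=\varepsilon-r$. $\square$

### C.2 Proof of Theorem 4.5

Lemma A.2 holds for any decomposition $y=X\beta+\varepsilon$ with $\beta$ supported on $S$. We apply it with $(\beta^\circ,\varepsilon^\circ)$. Let
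$$w=\frac\rho{2\lambda},\qquad M=\lceil600k/\rho^2\rceil,\qquad c_1=\frac{\rho^2}{1000},$$
so that $k+2M\le K$. If $\gamma$ is localized on $U$ and $J\subseteq U\setminus S$, then Lemma A.1 gives
$$\lambda\|q_J+w\mu_J\|\le\lambda\|q_U\|+\frac\rho2\|\Delta\|\le\frac3{2\sqrt\rho}\big(\lambda\|q_S\|+2\|\xi\|\big).$$
Therefore
$$\|q_J+w\mu_J\|^2\le\frac9{2\rho}\Big(\|q_S\|^2+\frac{4\|\xi\|^2}{\lambda^2}\Big). \tag{12}$$

**Part 1): Sparsity at all times.** Let $J_t=\{i\notin S:\alpha_i^t\le(\alpha_0+tw)/2\}$. We claim that $|J_t|<M$ for all $t$.

Otherwise, let $T\ge1$ be the first time at which this fails, and choose $J\subseteq J_T$ of size $M$. For $t<T$, $\gamma^t$ is localized on $S\cup J\cup J_t$. This set has at most $k+2M\le3M$ elements, so $\|\xi\|^2\le(6Mc_1+2)\lambda$.

By Lemma A.2(c), Lemma 3.2(a) applies with our $w$ to each $i\in J$. Sum it over $J$ and over $t<T$. Then use (12) and Lemma 3.2(b) with $\eta=1$:
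$$\frac{M\alpha_0}2+\frac{M\rho T}{4\lambda}\le\sum_{t<T}\|q_J^t+w\mu_J^t\|^2\le\frac{27k\alpha_0}{2\rho}+\frac{(54k+108Mc_1)T}{\rho\lambda}.$$
This is impossible, because $M>27k/\rho$ and $54k+108Mc_1\le0.198\,M\rho^2$.

**Part 2): Convergence.** The iterates are bounded, since $\log(1+\rho\gamma_i^t/\lambda)\le\mathcal L(\gamma^t)\le N$. By Lemma 3.1, $\gamma_i^{t+1}/\gamma_i^t\to1$. Hence $\gamma^{t+1}-\gamma^t\to0$, and the set $\Omega$ of limit points is nonempty and connected.

By (4) and continuity, every point of $\Omega$ satisfies $q_i^2=s_i$ on its support. By Part 1, this support contains fewer than $M$ indices outside $S$.

Fix a nonempty $U$ such that $X_U$ has full column rank. For $\gamma$ with support $U$, consider the smooth map
$$\Phi(\gamma_U,y)=(q_i^2-s_i)_{i\in U}.$$
At a zero of $\Phi$ we have $q_i^2=s_i>0$. So the derivative in $y$, which is $2\,\mathrm{diag}(q_U)X_U^\top W_\gamma^{-1}$, is surjective, and $0$ is a regular value of $\Phi$. By the parametric transversality theorem [GP74], $0$ is then a regular value of $\Phi(\cdot,y)$ for almost every $y$. For such $y$, the zeros of $\Phi(\cdot,y)$ are isolated, and hence countable.

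There are finitely many sets $U$. So for almost every $y$, the set $\Omega$ is countable and connected. It is therefore a single point $\gamma^\infty$.

At $\gamma^\infty$ we have $q_i^2\le s_i$ for all $i$. Indeed, if $\gamma_i^\infty=0$ and $q_i^2>s_i$, then by (4) the positive sequence $\gamma_i^t$ would eventually increase, and could not tend to zero.

**Part 3): The error at the limit.** All quantities are now evaluated at $\gamma^\infty$. Let $F=\mathrm{supp}(\gamma^\infty)\setminus S$, $U=S\cup F$ and $Q=\lambda^2\|q_S\|^2$. Here $z=0$ and $X_S^\top\varepsilon^\circ=0$, so $\|\xi\|^2\le c_1\lambda|F|$.

For $i\in F$ we have $\alpha_i^+=\alpha_i$, so Lemma 3.2(a) gives $(q_i+w\mu_i)^2\ge w$. By (12),
$$\frac{\rho\lambda|F|}2\le\frac9{2\rho}\big(Q+4c_1\lambda|F|\big).$$
Rearranging gives the first bound below. It implies $\|\xi\|^2\le Q/100$, and Lemma A.1 then gives the second:
$$\lambda|F|\le10Q/\rho^2,\qquad\|\Delta\|^2\le4Q/\rho^2 . \tag{13}$$

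It remains to bound $Q$. For $j\in S$ we have $q_j^2\le s_j\le2/\lambda$ and $|\mu_jq_j|\le\gamma_js_j\le1$. Let $B=64/\rho^2$ and $\psi_j=\min\{\lambda,\lambda^2/(\beta_j^\circ)^2\}$. There are three cases.

- If $(\beta_j^\circ)^2\le B\lambda$, then $\lambda^2q_j^2\le2\lambda\le2B\psi_j$.
- If $(\beta_j^\circ)^2>B\lambda$ and $|\mu_j|\ge|\beta_j^\circ|/2$, then $\lambda^2q_j^2\le\lambda^2/\mu_j^2\le4\psi_j$.
- Otherwise $\Delta_j^2\ge B\lambda/4$, so $\lambda^2q_j^2\le8\Delta_j^2/B$.

Summing and using (13), we get $Q\le2B\Psi(\beta^\circ)+Q/2$. Thus $Q\le4B\Psi(\beta^\circ)$, and (13) completes the proof. $\square$

### C.3 Proof of Corollary 4.6

Each $x_i^\top\varepsilon^\circ=x_i^\top(I-P_S)\varepsilon$ is a centered Gaussian with variance at most $2\sigma^2$. So with probability at least $1-2/d$,
$$\|X^\top\varepsilon^\circ\|_\infty^2\le8\sigma^2\log d=\rho^2\lambda/1000 .$$
The response $y$ has a density, so it avoids the null set almost surely, and Theorem 4.5 applies. By (9), with probability at least $1-e^{-u}$,
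$$\|\beta^\circ-\beta^*\|^2\le\sigma^2(2k+4u)/\rho .$$
The function $b\mapsto\min\{\sqrt\lambda,\lambda/|b|\}$ is 1-Lipschitz. Hence $\Psi(\beta^\circ)\le2\Psi(\beta^*)+2\|\beta^\circ-\beta^*\|^2$, which proves 1).

For 2), take $u=\log d$, and suppose that $\min_{j\in S}|\beta_j^*|^2\ge C'k\lambda$. For large $C'$, we have $|\beta_j^\circ-\beta_j^*|\le|\beta_j^*|/2$ on $S$, and so $\Psi(\beta^\circ)\le4\lambda/C'$. The right side in Theorem 4.5 is then less than $\lambda$. This forces $F=\emptyset$ and $\|\mu^\infty-\beta^\circ\|<\sqrt\lambda$, so all signs are correct. $\square$

## D The Greedy Pursuit

### D.1 Proof of Theorem 5.1

As in Appendix A.2, assume $K\le2k/g$. The budgets stay nonnegative, and a selected index has budget zero. Since $r$ vanishes on $\mathcal A$, every round that does not stop selects a new index.

Suppose that the algorithm selects $K-k$ indices outside $S$. Let $J$ consist of the first $K-k$ of them, and let $U=S\cup J$. Consider any round up to and including the one that completes $J$. In that round $\mathcal A\subseteq U$, and $\mu_ir_i=0$ for every $i$. So Lemma A.1 applies to $r_U$, with $\Delta=(\beta^*-\mu)_U$ and $\xi=X_U^\top\varepsilon$. Here $\|\xi\|\le\sqrt{2/g}\,\nu$.

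Since the algorithm did not stop,
$$\tau<\|r\|_{(k)}\le2\|\Delta\|+\nu\le C_1(\|r_S\|+\nu),$$
where $C_1$ depends only on $g$. If $\tau\ge C\nu$ with $C$ large enough, this forces $2\|\xi\|\le(g/5)\|r_S\|$. The second inequality of Lemma A.1 then gives
$$(1-\delta^2)\|r_J\|^2\le(\delta^2+g/2)\|r_S\|^2 .$$
Multiply by $\theta$ and sum over these rounds. The indices in $J$ spend a total budget of exactly $K-k$, and those in $S$ spend at most $k$. Hence $(1-\delta^2)K-k\le gk/2$, contradicting (5).

The algorithm therefore stops after at most $k+(K-k-1)=K-1$ selections. At that point $\|r_S\|\le\tau$. Lemma A.1 with $U=S\cup\mathcal A$ gives $\|\mu-\beta^*\|\le(\tau+\sqrt{2/g}\,\nu)/\rho\le C\tau$. $\square$
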